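\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{\bf Theorem}
\theoremstyle{definition}
\newtheorem{remark}{\bf Remark}

\begin{document}
\title{A short convergence proof for the generalized shift-splitting method for saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Salkuyeh, Masoudi and Hezari proved that the generalized shift-splitting iteration converges for all positive values of its two parameters, provided that the saddle point matrix has a symmetric positive definite (1,1)-block, a symmetric positive semidefinite (2,2)-block and a (2,1)-block of full row rank. We prove this theorem in a few lines, from one scalar equation and one block row of the eigenvalue problem. The proof needs no auxiliary lemma, no rescaling of the matrix and no change of spectral variable. The nonsingularity of the saddle point matrix is not used; it comes out as a consequence.

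\medskip
\noindent{\bf Keywords:} Saddle point problem, shift-splitting, unconditional convergence.

\section{Introduction}\label{Sec1}

We are concerned with the linear system
\begin{equation}\label{sys}
\mathcal{A}u\equiv
\begin{pmatrix} A & B^T\\ -B & C\end{pmatrix}
\begin{pmatrix} x\\ y\end{pmatrix}=b.
\end{equation}
Unless stated otherwise, the block $A\in\mathbb{R}^{n\times n}$ is symmetric positive definite (SPD), the block $B\in\mathbb{R}^{m\times n}$ has rank $m\le n$, and the block $C\in\mathbb{R}^{m\times m}$ is symmetric positive semidefinite. Applications and solution methods are surveyed in \cite{BGL}.

Shift-splitting goes back to Bai, Yin and Su \cite{BYS}, who treated non-Hermitian positive definite matrices. For \eqref{sys} with $C=0$, Cao, Du and Niu \cite{CDN} studied a version with one parameter, and Chen and Ma \cite{CM} a version with two. Salkuyeh, Masoudi and Hezari \cite{SMH} allowed $C\ne0$ and introduced the modified generalized shift-splitting (MGSS) preconditioner
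\[
\mathcal{P}_{MGSS}=\frac12
\begin{pmatrix} \alpha I+A & B^T\\ -B & \beta I+C\end{pmatrix}.
\]
Their main result \cite[Theorem 1]{SMH} is that the associated stationary iteration converges for all $\alpha,\beta>0$.

Two kinds of proof have been used for results of this type. The first works by elimination. Given an eigenpair $(\lambda,(x;y))$ of the iteration matrix, the authors of \cite{SMH} exclude $\lambda=\pm1$ in a lemma, quoting the nonsingularity of $\mathcal{A}$. They then show that $x\neq0$, separate the cases $Bx=0$ and $Bx\ne0$, and substitute one block equation into the other to obtain an equation for $\omega=(1-\lambda)/(1+\lambda)$. Elimination is also used in \cite{SMH2} for nonsymmetric $A$ and, without the cases on $Bx$, by Salkuyeh and Rahimian \cite{SR} for singular problems with $C=0$.

The second kind, which is the simplest earlier argument known to us, works through positive stability. One proves that the eigenvalues of a saddle point matrix have positive real parts, as in Benzi and Golub \cite[Lemma 1.1]{BG}. One applies this to $\Omega^{-1/2}\mathcal{A}\Omega^{-1/2}$, where $\Omega$ is the shift matrix, and passes by similarity to $\Omega^{-1}\mathcal{A}$. Finally, one checks that $\omega$ is defined and is an eigenvalue of this matrix, and returns to $\lambda$. Ahmad and Khatun \cite{AK1,AK2} argue in this way for three-by-three block systems.

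The same scaling is used by Masoudi and Salkuyeh \cite[Theorem 3.2]{MS}, who reduce the convergence of a wider class of splittings to the nonvanishing of a quadratic form on eigenvectors. Further analyses appear in \cite{CLY,RCN,SS}. We have not examined the proofs in these three papers, and our comparison does not cover them.

In this paper, we prove \cite[Theorem 1]{SMH} under its original hypotheses, working on the eigenvalue equation as it stands. The ingredients are classical. The cancellation of $B$ in $\Re(u^*\mathcal{A}u)$, and the use of the rank of $B$ to exclude $x=0$, are the ideas behind the lemma of Benzi and Golub. The last inequality of our proof is the usual one behind the Cayley transform and the method of \cite{BYS}. Our contribution is to show that these suffice, without the intermediate steps described above.

Section \ref{Sec2} contains the proof and, for completeness, a short treatment of the relaxed preconditioner of \cite{SMH}. Section \ref{Sec3} gives an example, and Section \ref{Sec4} concludes.

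\section{The generalized shift-splitting method}\label{Sec2}

Fix $\alpha,\beta>0$ and put $\Omega=\operatorname{diag}(\alpha I_n,\beta I_m)$, so that $\mathcal{P}_{MGSS}=\frac12(\Omega+\mathcal{A})$. The MGSS iteration and its iteration matrix are
\begin{equation}\label{iter}
(\Omega+\mathcal{A})u^{(k+1)}=(\Omega-\mathcal{A})u^{(k)}+2b,
\qquad
\Gamma=(\Omega+\mathcal{A})^{-1}(\Omega-\mathcal{A}).
\end{equation}
For a nonzero vector $u=(x;y)\in\mathbb{C}^{n+m}$, write $d=u^*\Omega u$ and $a=u^*\mathcal{A}u$. The off-diagonal blocks contribute $x^*B^Ty-y^*Bx$ to $a$, which is a number minus its conjugate. Hence
\begin{equation}\label{forms}
d>0,\qquad \Re(a)=x^*Ax+y^*Cy\ge0 .
\end{equation}
In particular $u^*(\Omega+\mathcal{A})u=d+a\ne0$, so $\Omega+\mathcal{A}$ is nonsingular and $\Gamma$ is well defined.

\begin{thm}[{\cite[Theorem 1]{SMH}}]\label{th1}
Assume that $A$ is SPD, $B$ has full row rank, $C$ is symmetric positive semidefinite and $\alpha,\beta>0$. Then every eigenvalue $\lambda$ of $\Gamma$ satisfies $|\lambda|<1$.
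\end{thm}

\begin{proof}
Take $u=(x;y)\neq0$ with $(\Omega-\mathcal{A})u=\lambda(\Omega+\mathcal{A})u$. Multiplication by $u^*$ gives
\begin{equation}\label{scalar}
d-a=\lambda(d+a).
\end{equation}
If $x=0$, the first block row reads $-B^Ty=\lambda B^Ty$, where $B^Ty\neq0$ by the rank assumption; then $\lambda=-1$, and \eqref{scalar} gives $d=0$, which is false. So $x\ne0$, and $\Re(a)>0$ by \eqref{forms}. Therefore
\begin{equation}\label{gap}
(1-|\lambda|^2)\,|d+a|^2=|d+a|^2-|d-a|^2=4d\,\Re(a)
\end{equation}
is positive, and $|\lambda|<1$.
\end{proof}

It follows that $\mathcal{A}=\frac12(\Omega+\mathcal{A})(I-\Gamma)$ is nonsingular. The error in \eqref{iter} is multiplied by $\Gamma$ at each step, so the iterates tend to the unique solution of \eqref{sys} from any starting vector.

\begin{remark}\label{rem1}
The saving comes from keeping both forms $d$ and $a$ in \eqref{scalar}. The parameters enter only through $d>0$, so unequal shifts call for no matrix square root or similarity. The terms containing $B$ cancel in $\Re(a)$, so there is no elimination and no case distinction on $Bx$. We never divide by $1+\lambda$, and the value $\lambda=1$ needs no separate treatment. Nothing about the spectrum or the invertibility of $\mathcal{A}$ has to be known beforehand.
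\end{remark}

\begin{remark}\label{rem2}
The same lines also give \cite[Theorem 1]{SMH2} and \cite[Theorem 1]{SR}. Assume only that $A+A^T$ is SPD, that $C$ is symmetric positive semidefinite, and that $\Omega=\operatorname{diag}(H,Q)$ with SPD blocks of orders $n$ and $m$. The rank of $B$ is now arbitrary. Then \eqref{forms} holds with $\Re(x^*Ax)$ in place of $x^*Ax$, and the identities \eqref{scalar} and \eqref{gap} are unchanged.

Suppose that $|\lambda|\ge1$. By \eqref{gap} we have $\Re(a)\le0$, so $x=0$ and $Cy=0$. The first block row gives $(1+\lambda)B^Ty=0$, and $\lambda\ne-1$ by \eqref{scalar}. Thus $B^Ty=0$, whence $a=0$ and $\lambda=1$. Conversely, $\Gamma$ fixes $(0;y)$ whenever $B^Ty=0$ and $Cy=0$. So all eigenvalues other than $1$ lie in the open unit disk, and the spectral radius of $\Gamma$ is less than one exactly when $\ker B^T\cap\ker C=\{0\}$.
\end{remark}

The other theorem of \cite{SMH} concerns the relaxed preconditioner
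\[
\mathcal{P}_{RMGSS}=\begin{pmatrix} A & B^T\\ -B & \beta I+C\end{pmatrix}.
\]
It follows by applying one block row operation to both $\mathcal{A}$ and $\mathcal{P}_{RMGSS}$. This device is standard; see, for example, the proof of \cite[Theorem 5.1]{AK2}.

\begin{thm}[{\cite[Theorem 2]{SMH}}]\label{th2}
Let $A$, $B$, $C$ and $\beta$ be as in Theorem \ref{th1}, and let $\mu_1,\dots,\mu_m$ be the eigenvalues of $G=C+BA^{-1}B^T$. The spectrum of $\mathcal{P}_{RMGSS}^{-1}\mathcal{A}$ consists of $1$, repeated $n$ times, and the numbers $\mu_i/(\beta+\mu_i)$, $1\le i\le m$.
\end{thm}

\begin{proof}
The matrix $G$ is SPD. With $L=\left(\begin{smallmatrix} I&0\\ BA^{-1}&I\end{smallmatrix}\right)$ we have
\[
L\mathcal{A}=\begin{pmatrix} A&B^T\\ 0&G\end{pmatrix},\qquad
L\mathcal{P}_{RMGSS}=\begin{pmatrix} A&B^T\\ 0&\beta I+G\end{pmatrix}.
\]
Hence $\mathcal{P}_{RMGSS}^{-1}\mathcal{A}=(L\mathcal{P}_{RMGSS})^{-1}(L\mathcal{A})$ exists and is block upper triangular. Its diagonal blocks are $I_n$ and $(\beta I+G)^{-1}G$, which have the stated eigenvalues.
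\end{proof}

\section{A Numerical Example}\label{Sec3}

Experiments on the Stokes problem can be found in \cite{SMH}. Here we only illustrate the proof on a case that can be checked by hand. Let $n=m=1$, $A=B=\alpha=\beta=1$ and $C=0$. Then
\[
\mathcal{A}=\begin{pmatrix}1&1\\-1&0\end{pmatrix},\qquad
\Gamma=\frac13\begin{pmatrix}-1&-2\\2&1\end{pmatrix}.
\]
For the eigenvector $u=\big((1+i\sqrt3)/2\,;\,-1\big)$ we find $d=2$ and $a=1+i\sqrt3$. Equation \eqref{scalar} gives $\lambda=-i/\sqrt3$, and each member of \eqref{gap} equals $8$.

On the other hand, $\Re(a)$ vanishes at $(0;1)$, and $\Gamma$ maps $(1;1)$ to the vector $(-1;1)$ of the same length. So \eqref{forms} does not make $\Gamma$ a strict contraction in the norm defined by $\Omega$. This is why the proof has to show that $x\ne0$ for eigenvectors.

\section{Conclusion}\label{Sec4}

For SPD $A$, symmetric positive semidefinite $C$ and $B$ of full row rank, the convergence of the MGSS iteration for all $\alpha,\beta>0$ rests on two facts. Every eigenpair satisfies $d-a=\lambda(d+a)$ with $d>0$, and its first block $x$ is nonzero, so that $\Re(a)>0$. The theorem is that of \cite{SMH}; what we have added is a shorter, self-contained proof.

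\end{document}
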